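# A Log-Star Law for the Learnable Matrix Inverse and Its Extension to Intermediate Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The learnable matrix inverse LD-Minv stacks $K$ matrix polynomials of degree $L$ and fits their coefficients to a distribution of inputs. We ask how small its expected loss can be. We consider spectra that reach zero with a power law of exponent $\beta>1$; large square Gaussian matrices have $\beta=3/2$. An unrestricted polynomial of degree $L^K$ attains a loss of order $L^{-2\beta K}$, and the optimally tuned Chebyshev-scaled iteration is worse by a factor of order $K^\beta$. We prove that the best LD-Minv is worse by the factor $\kappa_L^{(\beta+o(1))\log^*K}$. Here $\log^*$ is the iterated logarithm, and $\kappa_L>1$ depends only on $L$. Learning can therefore remove almost all of the Chebyshev overhead, but an unbounded factor always remains. If every intermediate layer must also be accurate, the optimal overhead becomes $\exp\big((2\beta+o(1))\sqrt{K\ln L\ln\kappa_L}\big)$, with the same constant $\kappa_L$. Both lower bounds hold for arbitrary real coefficients.

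## 1 Introduction

Polynomial iterations invert a matrix using only products and sums, so they are easy to parallelize and to differentiate. Their speed comes from composition: $K$ steps of degree $L$ produce a polynomial of degree $L^K$. Anonymous (n.d.) turned such an iteration into a network, LD-Minv, whose $KL$ coefficients are learned from data. That paper studies training and generalization, and it reports gains over the fixed iteration on Gaussian and ill-conditioned matrices. It does not determine the smallest expected loss of the architecture. Since a general polynomial of the same degree has $L^K$ free coefficients, we ask:

*How close can $KL$ learned coefficients come to the best polynomial of degree $L^K$?*

In the worst case over an interval of positive eigenvalues, nothing is lost. Chebyshev polynomials are optimal and are closed under composition, as exploited in the scaled Newton iteration of Pan & Schreiber (1991). Related minimax schedules exist for the matrix sign and the polar factor (Chen & Chow, 2014; Grishina et al., 2025; Amsel et al., 2026). For the expected loss, the best unrestricted polynomial is also well understood. Its loss is a Christoffel function (Danka & Totik, 2015), and it underlies the average-case theory of first-order methods (Pedregosa & Scieur, 2020; Cunha et al., 2022; Velikanov & Yarotsky, 2022). That theory does not require the polynomial to be a composition.

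Recent methods adapt compositions to the spectrum. They use tree search (Kim et al., 2025), fit each step to spectral information (Yang et al., 2026), or select the design interval of a minimax schedule by its predicted mean square error (Topollai & Choromanska, 2026). To our knowledge, two points remain unsettled. It is not known whether any composition improves on the rate of a well-tuned minimax schedule. Nor is there an average-case lower bound for inversion that uses more than the total degree.

We settle both points for spectra that reach zero. Our contributions are the following.

- We construct networks whose loss is within a factor $2^{O(\log^*K)}$ of the best polynomial of the same degree. This improves on the optimally tuned Chebyshev iteration by a factor $K^{\beta-o(1)}$.
- We prove a matching lower bound, including the base of the exponential. The base is given by an extremal constant $\kappa_L$ that does not depend on the data distribution.
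- We determine the optimal overhead when all layers must be accurate at once. It is exponential in $\sqrt K$, and the leading constant is again governed by $\kappa_L$.

## 2 The Risk of a Matrix Inverse Network

### 2.1 Learnable Coefficients

Fix $L\ge2$. Given $\mathbf A\in\mathbb R^{d\times d}$ and $c_0\ge\|\mathbf A\|^2$, LD-Minv computes
$$\mathbf X_0=\mathbf A^\top/c_0,\qquad \mathbf X_{k+1}=\mathbf X_k\sum_{l=0}^{L-1}C_{k,l}(\mathbf I-\mathbf A\mathbf X_k)^l .$$
Thus $\mathbf A\mathbf X_k=P_k(\mathbf A\mathbf A^\top/c_0)$, where
$$P_k=p_k\circ\cdots\circ p_1,\qquad \deg p_j\le L,\qquad p_j(0)=0. \tag{1}$$
All such real polynomials $p_j$ occur. We call the sequence $(P_k)_{k\le K}$ a *network* and write $\mathcal P_k$ for the set of polynomials in Eq. (1).

Let $x_1,\dots,x_d$ be the eigenvalues of $\mathbf A\mathbf A^\top/c_0$. For random $\mathbf A$, define $\mu$ by $\int f\,d\mu=\mathbb E\,d^{-1}\sum_i x_if(x_i)$. The normalized expected test loss of LD-Minv is the *risk*
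$$R(P_k):=\int_0^1(1-P_k)^2\,d\mu=\mathbb E\,\frac{\|\mathbf A\mathbf X_k\mathbf A-\mathbf A\|_F^2}{c_0d}.$$

**Assumption 1** (Power Law at Zero). *The measure $\mu$ is supported on $[0,1]$. For some $\beta>1$, $c,C>0$ and $\bar b\in(0,1]$, we have $\mu([0,t])\le Ct^\beta$ for all $t\in[0,1]$, and $d\mu\ge cx^{\beta-1}dx$ on $[0,\bar b]$.*

For square Gaussian matrices with entries of variance $1/d$, take $c_0=4$ and let $d\to\infty$ with the coefficients fixed. The Marchenko–Pastur law gives the limiting risk, with $d\mu=\frac2\pi\sqrt{x(1-x)}\,dx$ and $\beta=3/2$. Singular values drawn uniformly from $[0,1]$ give $\beta=3/2$ in every fixed dimension.

### 2.2 Fixed, Chebyshev and Unrestricted Coefficients

The fixed iteration has all $C_{k,l}=1$. The Chebyshev iteration designed for $[a,1]$ has residual
$$1-P_K(x)=T_N\!\left(\tfrac{1+a-2x}{1-a}\right)\Big/\,T_N\!\left(\tfrac{1+a}{1-a}\right),\qquad N=L^K .$$
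The next proposition serves only for comparison. Its first and third parts are classical.

**Proposition 1** (Baselines). *Under Assumption 1:*

1. *the fixed iteration has risk $\Theta(L^{-\beta K})$;*
2. *the Chebyshev iteration with the best $a$ has risk $\Theta(K^\beta L^{-2\beta K})$;*
3. *the best polynomial of degree at most $L^K$ that vanishes at $0$ has risk $\Theta(L^{-2\beta K})$.*

We therefore call $L^{2\beta k}R(P_k)$ the *overhead* at depth $k$.

## 3 Gathering the Spectrum

A network with small risk must rise steeply at zero and be nearly constant elsewhere. We measure the conflict between these requirements as follows. Let
$$\mathcal S_k=\{P\in\mathcal P_k:P([0,1])\subseteq[0,1]\},\qquad \operatorname{eff}(P)=P'(0)/L^{2k}.$$
The *efficiency* $\operatorname{eff}(P)$ is multiplicative under composition. It lies in $[0,1]$ by Markov's inequality, and Chebyshev layers have efficiency $1$.

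Call $P\in\mathcal S_k$ an *$\epsilon$-gatherer* if the interval $P([\epsilon,1])$ has length at most $\epsilon$. Define
$$\gamma_L=\lim_{\epsilon\downarrow0}\ \sup\{\operatorname{eff}(P):P\text{ is an $\epsilon$-gatherer of any depth}\},\qquad \kappa_L=1/\gamma_L .$$
The limit exists by monotonicity.

**Proposition 2** (Gathering Constant). *There is an absolute constant $C$ such that, for every $L\ge2$,*
$$\frac1{56L}\le\ln\kappa_L\le\frac{C\ln L}{L}.$$

Gathering thus costs a constant factor in slope, however many layers share the work. Once this cost is paid, the gathered interval can be made extremely short at almost no further cost. Put $\delta_j=2^{-2^{\sqrt j}}$, and write $|J|$ for the length of an interval $J$.

**Proposition 3** (Blocks). *Let $0<\gamma<\gamma_L$. There are $\epsilon\in(0,1)$ and $\ell_*$ such that, for every $\ell\ge\ell_*$, some network $(B_j)_{j\le\ell}$ with $B_j\in\mathcal S_j$ satisfies:*

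- *(a) $B_\ell(x)\ge\min\{\epsilon,\gamma L^{2\ell}x\}$ on $[0,1]$;*
- *(b) $|B_j([\epsilon,1])|\le\delta_j$ for $\ell_*\le j\le\ell$;*
- *(c) $B_j\ge L^{-3\sqrt\ell}$ on $[\epsilon,1]$ for $0\le j\le\ell$.*

**Discussion 1.** A Chebyshev polynomial of high degree has closely spaced critical points. A tiny rescaling of its argument moves a short interval onto one of them, which roughly squares the interval's length. We repeat this with summable rescalings. Steering a chaotic map by small perturbations is an idea from the control of chaos (Ott et al., 1990). We also keep interior minima away from zero, a precaution used for numerical stability by Chen & Chow (2014) and Amsel et al. (2026).

**Discussion 2.** A block does not gather the eigenvalues that are still near zero when it starts, so later blocks must collect them. These eigenvalues have little mass and need less accuracy. Each block can therefore be exponentially shorter than the one before it, and about $\log^*K$ blocks suffice. The same accounting, a constant loss at each level of a logarithmic recursion, appears in the multiplication algorithm of Fürer (2007). In our problem it is also forced.

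## 4 Main Results

Let $\log^*K$ be the number of applications of $\log_2$ needed to bring $K$ to a value at most $1$. All limits are for $K\to\infty$, with $L$ and $\mu$ fixed. The proofs are in the appendix.

### 4.1 Optimal Risk of the Last Layer

**Theorem 1** (Log-Star Law). *Under Assumption 1,*
$$\inf_{P\in\mathcal P_K}R(P)=L^{-2\beta K}\,\kappa_L^{(\beta+o(1))\log^*K}.$$

**Remark 1.** For square Gaussian matrices, the orders of the risks are as follows.

| Coefficients | Risk |
|---|---|
| Fixed | $L^{-3K/2}$ |
| Chebyshev, best $a$ | $K^{3/2}L^{-3K}$ |
| Best LD-Minv | $2^{\Theta(\log^*K)}L^{-3K}$ |
| Best polynomial of degree $L^K$ | $L^{-3K}$ |

### 4.2 Extension to Intermediate Layers

LD-Minv is trained with a loss on every layer. This suggests asking that each $P_k$ be good for its own depth.

**Theorem 2** (All Layers). *Under Assumption 1, with the infimum taken over networks of depth $K$,*
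$$\inf\ \max_{1\le k\le K}L^{2\beta k}R(P_k)=\exp\Big((2\beta+o(1))\sqrt{K\ln L\,\ln\kappa_L}\Big).$$

**Remark 2.** Networks that attain the rate in Theorem 1 must therefore pass through intermediate layers that are far from optimal for their depth.

**Remark 3.** Both theorems concern the architecture in exact arithmetic. The lower bounds apply to every training method. We do not claim that gradient descent finds the networks in the upper bounds, or that these networks are preferable at small depth.

## 5 Conclusion

For spectra that reach zero with a power law, requiring the approximating polynomial to be a composition costs a factor $2^{\Theta(\log^*K)}$ in risk. Requiring accuracy at every layer raises the cost to $2^{\Theta(\sqrt K)}$. One extremal constant determines both leading exponents. We have bounded this constant, but its exact value remains open, even for $L=2$.

## References

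N. Amsel, D. Persson, C. Musco, and R. M. Gower. The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm. In *ICLR*, 2026.

Anonymous. Fast and differentiable matrix inverse and its extension to SVD. Manuscript, n.d.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

J. Chen and E. Chow. A stable scaling of Newton–Schulz for improving the sign function computation of a Hermitian matrix. Preprint, Argonne National Laboratory, 2014.

L. Cunha, G. Gidel, F. Pedregosa, D. Scieur, and C. Paquette. Only tails matter: Average-case universality and robustness in the convex regime. arXiv:2206.09901, 2022.

T. Danka and V. Totik. Christoffel functions with power type weights. arXiv:1504.03968, 2015.

M. Fürer. Faster integer multiplication. In *STOC*, 2007.

E. Grishina, M. Smirnov, and M. Rakhuba. Accelerating Newton–Schulz iteration for orthogonalization via Chebyshev-type polynomials. arXiv:2506.10935, 2025.

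S. Kim, R. V. Dwaraknath, L. Geng, and M. Pilanci. MatRL: Provably generalizable iterative algorithm discovery via Monte-Carlo tree search. arXiv:2507.03833, 2025.

E. Ott, C. Grebogi, and J. A. Yorke. Controlling chaos. *Physical Review Letters*, 64:1196–1199, 1990.

V. Pan and R. Schreiber. An improved Newton iteration for the generalized inverse of a matrix, with applications. *SIAM Journal on Scientific and Statistical Computing*, 12(5), 1991.

F. Pedregosa and D. Scieur. Average-case acceleration through spectral density estimation. In *ICML*, 2020.

T. J. Rivlin. *Chebyshev Polynomials*. Wiley, second edition, 1990.

K. Topollai and A. Choromanska. Cost-free spectral estimation for adaptive Newton–Schulz in matrix optimizers. arXiv:2609.33047, 2026.

L. N. Trefethen. *Spectral Methods in MATLAB*. SIAM, 2000.

M. Velikanov and D. Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. arXiv:2202.00992, 2022.

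S. Yang, Z. Wang, O. Balabanov, N. B. Erichson, and M. W. Mahoney. PRISM: Distribution-free adaptive computation of matrix functions for accelerating neural network training. arXiv:2601.22137, 2026.

# Appendix

## A Notation

We write $\|f\|$ for the supremum norm on $[0,1]$ and $|E|$ for Lebesgue measure. Positive constants $c,C$ may change from line to line. They never depend on the network or its depth.

Let $S_n(x)=(1-T_n(1-2x))/2$. Then $S_n(\sin^2\varphi)=\sin^2n\varphi$, $S_n'(0)=n^2$ and $S_{mn}=S_m\circ S_n$. A *lap* of $S_n$ is an interval between consecutive points $\sin^2(j\pi/2n)$. Each lap has length at most $\pi/2n$, and $S_n$ maps it onto $[0,1]$.

Affine changes of variable can be absorbed into adjacent layers. In particular, suppose that $G_0$ is affine and $G_k=g_k\circ G_{k-1}$ with $\deg g_k\le L$. Then the polynomials $a_k(G_k-G_k(0))$, $k\ge1$, form a network for any nonzero numbers $a_k$. We use this without further comment. The classical inequalities that we need are stated in Appendix E.

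## B Omitted Proof for Section 2

*Proof of Proposition 1.* Let $N=L^K$ and $r=1-P$. Part 1 follows from $r(x)=(1-x)^N$ and Assumption 1.

For part 2, write $(1+a)/(1-a)=\cosh(\omega/N)$. Then
$$\lambda:=\|r'\|=|r'(0)|=\frac{N\tanh\omega}{\tanh(\omega/2N)}.$$
If $\omega\ge\frac12\ln N$, then $\lambda=O(N^2/\ln N)$. Since $r(x)\ge1-\lambda x$, the risk is at least $c(\ln N/N^2)^\beta$. If $\omega<\frac12\ln N$, then $a\to0$. The Chebyshev numerator has square at least $1/2$ on a subset of $[\bar b/2,\bar b]$ whose measure is bounded below. The risk is then at least $c/\cosh^2\omega\ge c/N$.

Conversely, take $\omega=\beta\ln N$. On $[a,1]$ we have $|r|\le2N^{-\beta}$. All zeros of $r$ lie in $[a,1]$, so $0\le r(x)\le e^{-\lambda x}$ on $[0,a]$. The risk is $O(\lambda^{-\beta}+N^{-2\beta})=O((\ln N/N^2)^\beta)$.

The lower bound in part 3 follows from Lemma 3 below and Markov's inequality. For the upper bound, take an integer $q>\beta/2$, put $n=\lfloor N/q\rfloor$, and let $r(x)=(S_n(x)/(n^2x))^q$. Then $r(0)=1$ and $0\le r\le\min\{1,(n^2x)^{-q}\}$, which gives risk $O(n^{-2\beta})$. ∎

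## C Omitted Proofs for Section 3

### C.1 General Analysis

Every $P\in\mathcal S_k$ with positive efficiency is a composition of $k$ members of $\mathcal S_1$. To see this, write $P=Q\circ P_j$ with $j<k$. The polynomial $Q$ is nonnegative on the interval $P_j([0,1])$, and $Q(0)=0\ne Q'(0)$. Hence $0$ is an endpoint of this interval, and we can rescale $P_j$ to have range $[0,1]$.

**Lemma 1** (Lifting). *Let $\gamma\in(0,1]$ and $\eta\in(0,\frac14]$, and put $\sigma=\eta\gamma/8$ and $\epsilon=\sigma\gamma/2$. For $P\in\mathcal S_k$ with $\operatorname{eff}(P)\ge\gamma$ and $0<\tau\le\sigma L^{-2k}$, define*
$$b=-P(-\tau),\qquad P^\tau(x)=\frac{P((1+\tau)x-\tau)+b}{1+b}.$$
*Then $b>0$ and $P^\tau\in\mathcal S_k$. If $\tau=\sigma L^{-2k}$, then on $[0,1]$*
$$P^\tau(x)\ge\min\{\epsilon,(1-\eta)^2P'(0)x\}.$$

*Proof.* Let $n=L^k$. By Eq. (8), on $[-\tau,0]$ we have $|P'-P'(0)|\le8n^4\tau\le\eta P'(0)$. Thus $P$ increases there, and
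$$(1-\eta)\tau P'(0)\le b\le2\sigma\le\eta.$$
Since $P([-\tau,1])\subseteq[-b,1]$, we get $P^\tau\in\mathcal S_k$.

If $(1+\tau)x\le\tau$, the derivative bound gives $P^\tau(x)\ge(1-\eta)^2P'(0)x$. Otherwise $P^\tau(x)\ge b/(1+b)\ge(1-\eta)^2\tau P'(0)$. This is at least $\epsilon$ when $\tau=\sigma n^{-2}$. ∎

**Lemma 2** (Squaring at Small Cost). *Let $z\in(0,1]$, and let $s$ be an integer with $L^s\sqrt z>4\pi$. There are $F_t\in\mathcal S_{s+t}$, $t\ge0$, such that $Q_t=F_{t-1}\circ\cdots\circ F_0$ satisfies, for all $t\ge1$ and $x\in[0,1]$,*
$$\operatorname{eff}(Q_t)\ge1-\frac{4\pi}{L^s\sqrt z},\qquad L^{4(s+t)+4}\,(1-Q_t(x))\le\big(L^{4s+4}|x-z|\big)^{2^t}.$$
*In particular, $Q_t(z)=1$.*

*Proof.* Put $z_0=z$ and $z_t=1$ for $t\ge1$. Fix $t$, let $n=L^{s+t}$, and write $z_t=\sin^2\varphi$ with $\sqrt z\le\varphi\le\pi/2$. Let $\varphi'$ be the largest odd multiple of $\pi/2n$ strictly below $\varphi$. Then $\varphi'\ge\varphi-\pi/n>0$. Define
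$$F_t(x)=S_n(\lambda_tx),\qquad \lambda_t=\frac{\sin^2\varphi'}{\sin^2\varphi}\ge\Big(\frac{\varphi'}{\varphi}\Big)^2\ge1-\frac{2\pi}{n\sqrt z}.$$
We have $\operatorname{eff}(F_t)=\lambda_t$. Summing the losses $1-\lambda_t$ proves the first claim.

By construction $F_t(z_t)=1$ and $F_t'(z_t)=0$, so Eq. (8) gives $1-F_t(y)\le n^4(y-z_t)^2$. Let $Q_0$ be the identity and put $\rho_t=L^{4(s+t)+4}|Q_t(x)-z_t|$. Then $\rho_{t+1}\le\rho_t^2$, which proves the second claim. ∎

### C.2 Proof of Proposition 2: Gathering Constant

**Part One: the upper bound.** Let $n$ be a power of $L$. Apply Lemma 1 to $S_n$ with $\gamma=1$, $\eta=1/(2L)$ and $\tau=\sigma n^{-2}$. The result has efficiency at least $(1-\frac1{2L})^2$ and maps $[n^{-2},1]$ into $[\frac1{32L},1]$.

The layer $p(x)=1-(1-x)^2(1-S_{L-2}(x))$ lies in $\mathcal S_1$. It has efficiency $1-4/L+6/L^2\ge1/3$, and $1-p(x)\le(1-x)^2$. After $O(\ln L)$ applications of $p$, the image of $[n^{-2},1]$ is within $L^{-24}/4$ of $1$.

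Now apply $Q_t$ from Lemma 2 with $z=1$ and $s=5$. Letting $n,t\to\infty$ gives $\epsilon$-gatherers for every $\epsilon>0$, all with efficiency at least $\exp(-C\ln L/L)$ for an absolute constant $C$.

**Part Two: the lower bound.** Suppose first that $L\ge3$. Factor a $\frac18$-gatherer of positive efficiency into members of $\mathcal S_1$, and follow the images of $[\frac18,1]$. Some layer $p$ maps an interval of length at least $\frac78$ to one of length less than $\frac78$. The first interval contains $[\frac18,\frac78]$, and hence all nodes $y_j=\sin^2(j\pi/2L)$ with $L/4\le j\le3L/4$.

Apply Lemma 7 to $S_L-p$. Since $S_L(y_j)$ is $1$ for odd $j$ and $0$ for even $j$, all terms are nonnegative, and
$$L^2-p'(0)\ge2\sum_{j=1}^{L-1}|S_L(y_j)-p(y_j)|.$$
The range $L/4\le j\le3L/4$ contains at least $L/7$ disjoint pairs of consecutive integers. Each pair contributes at least $1/8$ to the sum. Therefore $\operatorname{eff}(p)\le1-\frac1{28L}$, and so $\gamma_L\le1-\frac1{28L}$.

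For $L=2$, group the layers in pairs, appending $S_2$ if the depth is odd. An $\epsilon$-gatherer becomes a $4\epsilon$-gatherer for $L=4$ with the same efficiency. Hence $\gamma_2\le\gamma_4\le1-\frac1{112}$. ∎

### C.3 Proof of Proposition 3: Blocks

Choose $\eta\in(0,\frac14]$ with $(1-\eta)^6\gamma_L\ge\gamma$. Take $\sigma,\epsilon$ from Lemma 1, and choose $s$ with $4\pi/(L^s\sqrt\epsilon)\le\eta$.

**One gathering.** Choose an $\epsilon'$-gatherer $G\in\mathcal S_k$ with
$$\operatorname{eff}(G)\ge(1-\eta)\gamma_L,\qquad \epsilon'\le\tfrac14\min\{\epsilon,L^{-4s-4}\},\qquad \sigma L^{-2k}\le\epsilon/4.$$
The last condition holds once $\epsilon'$ is small. Indeed, at bounded depth, Eq. (9) applied to $G-G(1)$ on $[\frac12,1]$ would force $G'(0)\to0$ as $\epsilon'\to0$.

Let $\bar G=G^\tau$ with $\tau=\sigma L^{-2k}$. By Lemma 1, $z:=\bar G(1)\ge\epsilon$ and $\operatorname{eff}(\bar G)\ge(1-\eta)^3\gamma_L$. Also $|\bar G-z|\le\epsilon'$ on $[\epsilon/2,1]$.

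**Repeated squaring.** Follow $\bar G$ by the maps $F_0,F_1,\dots$ of Lemma 2. Factor all these maps into members of $\mathcal S_1$, and let $U_j$ be the composition of the first $j$ layers. Then $\operatorname{eff}(U_j)\ge(1-\eta)^4\gamma_L$ for all $j$.

For large $j$ we have $U_j=Y\circ Q_t\circ\bar G$, where $Y$ is an initial part of $F_t$ and $t\sim\sqrt{2j}$. Both $Y$ and the remaining part of $F_t$ fix $0$ and are $L^{2(s+t)}$-Lipschitz. The remaining part sends $U_j(1)$ to $1$. Together with Lemma 2, this gives
$$U_j(1)\ge L^{-2(s+t)},\qquad |U_j(x)-U_j(1)|\le4^{-2^t}\quad\text{for }x\in[\epsilon/2,1].$$
Hence there is $j_0$ such that, for $j\ge j_0$,
$$|U_j([\epsilon/2,1])|\le\delta_j,\qquad U_j\ge L^{-3\sqrt j}\ \text{ on }[\epsilon/2,1].$$
For $j<j_0$, Markov's inequality gives $U_j\ge L^{-2j_0}U_{j_0}$.

**Final lifting.** For large $\ell$, put $B_j=U_j^\tau$ with the same $\tau=\sigma L^{-2\ell}$ for all $j\le\ell$. These polynomials form a network. Lemma 1 gives $B_j\in\mathcal S_j$ and (a). The map $x\mapsto(1+\tau)x-\tau$ sends $[\epsilon,1]$ into $[\epsilon/2,1]$. The map $y\mapsto(y+b)/(1+b)$ shortens intervals and does not decrease any $y\le1$. This gives (b) and (c). ∎

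## D Omitted Proofs for Section 4

### D.1 General Analysis

**Concatenating blocks.** Both upper bounds use the following construction. Fix $\gamma<\gamma_L$, and enlarge $\ell_*$ so that $\gamma L^{2\ell_*}\ge1$. Concatenate blocks of depths $\ell_0,\dots,\ell_h\ge\ell_*$. Block $i$ starts at depth $k_i=\ell_0+\dots+\ell_{i-1}$. Let $V_k\in\mathcal S_k$ be the resulting polynomial at depth $k$.

By (a) and induction, $V_{k_i}(x)\ge\min\{\epsilon,\gamma^iL^{2k_i}x\}$. Thus, for $0\le i\le h+1$,
$$V_{k_i}([\xi_i,1])\subseteq[\epsilon,1],\qquad \xi_i:=\epsilon\gamma^{-i}L^{-2k_i}. \tag{2}$$
The numbers $\xi_i$ are nonincreasing. We use the network $P_k=V_k/V_k(1)$, which is well defined by (c).

**Normalizing an arbitrary network.** For the lower bounds, restrict $\mu$ to $[0,\bar b]$ and rescale the input. We may then assume $d\mu\ge cx^{\beta-1}dx$ on $[0,1]$, and so
$$\mu(E)\ge c|E|^\beta\quad\text{for measurable }E\subseteq[0,1]. \tag{3}$$
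We may also assume that all $P_k$ are nonconstant, since otherwise $P_K=0$ and the risk is a positive constant.

For nonconstant $P$, let $\hat P$ be $P$ followed by the increasing affine map that takes $P([0,1])$ onto $[0,1]$. A *segment* of depth $\ell$ is a composition $G$ of $\ell$ polynomials of degree at most $L$, each mapping $[0,1]$ onto $[0,1]$. Put $m(G)=\|G'\|/L^{2\ell}$. Then
$$m(G)\le1,\qquad m(H\circ G)\le m(H)m(G).$$
For $k<k'$ we have $\hat P_{k'}=G_{k,k'}\circ\hat P_k$, where $G_{k,k'}$ is a segment of depth $k'-k$. We write $m_k=m(\hat P_k)$, with $m_0=1$.

**Lemma 3** (Slope Controls Risk). *Every nonconstant polynomial $P$ with $P(0)=0$ satisfies $R(P)\ge c\|\hat P'\|^{-\beta}$. In particular, $L^{2\beta k}R(P_k)\ge c\,m_k^{-\beta}$.*

*Proof.* Let $r=1-P$, $M=\|r\|\ge1$ and $D=\|\hat P'\|\ge1$. The range of $P$ has length at most $2M$, so $\|r'\|\le2MD$. Hence $|r|\ge M/2$ on a subinterval of $[0,1]$ of length $1/(4D)$. Apply Eq. (3). ∎

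The constant $\gamma_L$ was defined using polynomials whose range has $0$ as an endpoint. The next lemma shows that arbitrary coefficients do not lower the cost of gathering. Write $I_\epsilon=[\epsilon,1-\epsilon]$.

**Lemma 4** (Every Gathering Has a Cost). *Let $\gamma_L<\gamma<1$. There are $\epsilon\in(0,\frac14)$ and $s_0$ with the following property. If $G,H$ are segments, $H$ has depth at least $s_0$, and $|G(I_\epsilon)|\le\epsilon$, then $m(H\circ G)\le\gamma$.*

*Proof.* Otherwise there is a sequence of counterexamples in which $\epsilon\to0$ and the depth $s$ of $H$ tends to infinity. Let $G$ have depth $\ell$, put $n=L^\ell$, and let $t$ maximize $|(H\circ G)'|$ on $[0,1]$. Since $m(H\circ G)>\gamma$, Markov's inequality gives
$$|G'(t)|>\gamma n^2,\qquad |H'(G(t))|>\gamma L^{2s}.$$
Bernstein's inequality for $H$ now shows that $G(t)(1-G(t))\to0$. Reflecting the output or the input of $G$ preserves $|G(I_\epsilon)|$. We may therefore assume that $G(t)\to0$ and $G'(t)>\gamma n^2$.

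Put $w=2G(t)/(\gamma n^2)=o(n^{-2})$. By Eq. (8), $G'\ge(\gamma-o(1))n^2$ on $[t-w,t]$. Hence $G$ has a zero $t'$ in this interval. Since $G\ge0$ on $[0,1]$ and $G'(t')>0$, we have $-w\le t'\le0$. Define
$$\tilde G(x)=G\big(t'+(1-\epsilon-t')x\big).$$
Because $G$ increases on $[t',0]$, we have $\tilde G\in\mathcal S_\ell$. This polynomial is an $o(1)$-gatherer with efficiency at least $\gamma-o(1)$. That contradicts $\gamma>\gamma_L$. ∎

For Theorem 2 we also need to know that, without a gathering, a set of substantial measure stays away from any target value.

**Lemma 5** (Spreading). *Let $\gamma_L<\gamma<1$ and $0<\theta<1$. There are an integer $s\ge1$ and $c>0$ with the following property. Let $G,H$ be segments of depths $\ell$ and $s$, where $s$ divides $\ell$. If $m(H\circ G)>\gamma$, then for every real $v$,*
$$\big|\{y\in[0,1]:|G(y)-v|\ge c\}\big|\ge cL^{-\theta\ell}.$$

*Proof.* Take $\epsilon,s_0$ from Lemma 4. A subinterval of $[0,1]$ of length at least $\epsilon$ contains at least $2\epsilon n/\pi-2$ laps of $S_n$. Choose $s\ge s_0$ so that, for $n=L^s$, this number is at least $n^{1-\theta}$.

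Call a segment of depth $s$ *good* if its value of $m$ is at least $1-\eta$, and *bad* otherwise. By compactness and the equality case of Markov's inequality, we can choose $\eta>0$ so that every good segment is uniformly within $\epsilon$ of $S_n$ or $1-S_n$. A good segment then maps each lap onto a superset of $I_\epsilon$.

Cut $G$ into $q=\ell/s$ pieces of depth $s$. Since $m(G)>\gamma$, at most $q_0=\ln(1/\gamma)/\eta$ pieces are bad. Let $W$ be the composition of a maximal run of bad pieces. Let $H'$ be the next piece, or $H$ if the run ends $G$. Then $m(H'\circ W)\ge m(H\circ G)>\gamma$, so Lemma 4 gives $|W(I_\epsilon)|>\epsilon$.

We now follow a family of subintervals of $I_\epsilon$ with disjoint interiors, starting from $I_\epsilon$ itself.

- Before a good piece, the current image of each member has length at least $\epsilon$. Replace each member by at least $n^{1-\theta}$ subintervals whose current images are distinct laps. After the piece, every image contains $I_\epsilon$.
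- Before a maximal bad run, every image contains $I_\epsilon$. Keep the family unchanged. After the run, every image has length at least $\epsilon$.

We end with at least $n^{(1-\theta)(q-q_0)}$ intervals $J\subseteq I_\epsilon$ with $|G(J)|\ge\epsilon$. In each $G(J)$, the values at distance at least $\epsilon/4$ from $v$ have measure at least $\epsilon/2$. Bernstein's inequality gives $|G'|\le n^q/\sqrt\epsilon$ on $I_\epsilon$. Thus $|G-v|\ge\epsilon/4$ on a set of measure at least $\frac12\epsilon^{3/2}n^{-q_0}n^{-\theta q}$. ∎

### D.2 Proof of Theorem 1: Log-Star Law

**Part One: the upper bound.** Fix $\gamma<\gamma_L$ and a large constant $K_*$. For $K>K_*$, put $K_0=K$ and $K_{i+1}=\lceil(\log_2K_i)^3\rceil$, until the first index $h$ with $K_h\le K_*$. Put $K_{h+1}=0$.

Concatenate blocks of depths $\ell_i=K_i-K_{i+1}$, so that $k_i=K-K_i$. If $K_*$ is large enough, then $\ell_i\ge K_i/2\ge\ell_*$ for $i\le h$, and $K_{i+1}^{1/4}\le\log_2(K_i^{1/4})$ for $i<h$. The last inequality implies $h\le\log^*K$.

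The blocks after block $i$ compose to an $L^{2K_{i+1}}$-Lipschitz map of $[0,1]$. By Eq. (2), property (b), and $V_K(1)\ge\epsilon$,
$$|1-P_K(x)|\le\epsilon^{-1}L^{2K_{i+1}}\delta_{\ell_i}\quad\text{for }x\in[\xi_i,1].$$
Also $|1-P_K|\le1/\epsilon$ on $[0,1]$. Put $\xi_{-1}=1$ and $K_{-1}=K$. For $-1\le i\le h$, Assumption 1 gives
$$\mu([0,\xi_i])\le C\gamma^{-\beta h}L^{-2\beta K}L^{2\beta K_i}.$$
Splitting the risk over $[0,\xi_h]$ and the intervals $[\xi_i,\xi_{i-1}]$ yields
$$L^{2\beta K}R(P_K)\le C\gamma^{-\beta h}\Big(L^{2\beta K_*}+\sum_{i=0}^hL^{2\beta K_{i-1}+4K_{i+1}}\delta_{\ell_i}^2\Big).$$
We have $K_{i+1}\le K_{i-1}\le2^{K_i^{1/3}}$, and $K_0,\dots,K_h$ are distinct integers. The sum is therefore at most
$$\sum_{j\ge1}L^{(2\beta+4)2^{j^{1/3}}}\,2^{-2^{\sqrt{j/2}}}<\infty .$$
Hence $L^{2\beta K}R(P_K)\le C\gamma^{-\beta\log^*K}$. Since $\gamma<\gamma_L$ was arbitrary, the upper bound follows.

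**Part Two: the lower bound.** Fix $\gamma\in(\gamma_L,1)$, and take $\epsilon$ and $s=s_0$ from Lemma 4. It suffices to consider networks with
$$L^{2\beta K}R(P_K)\le\kappa_L^{\beta\log^*K}. \tag{4}$$
Since $\beta>1$, we can choose a positive integer $\Lambda$ with $(\epsilon/4)^3L^{2(\beta-1)\Lambda}\ge e$.

**Claim 1.** *Let $K$ be large and $j\ge\log^*K$. If $k=K-\Lambda L^j\ge0$ and $k'=K-j$, then $|G_{k,k'}(I_\epsilon)|\le\epsilon$.*

*Proof.* Put $\xi=\epsilon L^{-2k}$. By Markov's inequality, $|\hat P_k([0,\xi])|\le\epsilon$. The interval $\hat P_k([\xi,1])$ therefore has length at least $1-\epsilon$ and contains $I_\epsilon$. If the claim fails, then $J=\hat P_{k'}([\xi,1])$ has length greater than $\epsilon$.

Write $r=1-P_K=f\circ\hat P_{k'}$, where $\deg f\le L^j$. Let $M=\|r\|=\|f\|\ge1$ and $\zeta=(\epsilon/4)^{L^j}$. By Eq. (9) applied to $f$ on $J$, some point of $[\xi,1]$ satisfies $|r|\ge\zeta M$. Since $\|r'\|\le2ML^{2K}$, we have $|r|\ge\zeta/2$ on a subinterval of $[\xi,1]$ of length $\zeta L^{-2K}/4$. On this subinterval $d\mu\ge c\xi^{\beta-1}dx$. Thus
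$$L^{2\beta K}R(P_K)\ge c\,\zeta^3L^{2(\beta-1)(K-k)}\ge c\exp(L^j)\ge c\exp(L^{\log^*K}).$$
For large $K$ this contradicts Eq. (4). ∎

Put $j_0=\log^*K$ and $j_{i+1}=\Lambda L^{j_i}+s$. Let $h$ be the last index with $j_h\le K$. For large $K$ we have $j_0\ge s$. For each $i<h$, Claim 1 and Lemma 4 give
$$m\big(G_{K-j_{i+1}+s,\ K-j_i+s}\big)\le\gamma .$$
These $h$ segments use disjoint sets of layers, so $m_K\le\gamma^h$.

For large $K$ we also have $j_{i+1}^2\le2^{j_i^2}$ for all $i$. Since $K<j_{h+1}$, this gives $\log^*K\le h+1+\log^*(j_0^2)$. Hence $h\ge(1-o(1))\log^*K$. Lemma 3 now yields
$$L^{2\beta K}R(P_K)\ge c\,\gamma^{-(\beta-o(1))\log^*K}.$$
Letting $\gamma\downarrow\gamma_L$ completes the proof. ∎

### D.3 Proof of Theorem 2: All Layers

**Part One: the upper bound.** Fix $\gamma<\gamma_L$, and put
$$a=\ln(1/\gamma),\qquad Z=2\sqrt{aK\ln L},\qquad h=\lfloor Z/a\rfloor,\qquad w=\lceil K^{1/4}\rceil .$$
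For large $K$, concatenate blocks of depths
$$\ell_i=\Big\lceil\frac{Z-ia}{2\ln L}\Big\rceil+w,\qquad 0\le i\le h.$$
Their total depth is at least $Z^2/(4a\ln L)=K$. Keep the first $K$ layers. Since $\ell_i=O(\sqrt K)$, property (c) gives $V_k(1)\ge L^{-O(w)}$ for all $k$. In particular, the overhead is at most $L^{O(w)}$ for $k<w$.

For $w\le k\le K$, let $i\le h$ be the largest index with $k_i+w\le k$. Then $k\le k_{i+1}+w$. Apply Eq. (2) and property (b) to block $i$. If $k>k_{i+1}$, also apply Markov's inequality to the at most $w$ layers after that block. In both cases
$$|V_k([\xi_i,1])|\le L^{2w}\delta_w\le L^{-\beta K}$$
for large $K$. Therefore $R(P_k)\le L^{O(w)}(\xi_i^\beta+L^{-2\beta K})$. Moreover,
$$L^{2k}\xi_i\le e^{ia}L^{2(\ell_i+w)}\le e^ZL^{O(w)}.$$
Every overhead is thus at most $\exp(\beta Z+O(K^{1/4}))$. Let $\gamma\uparrow\gamma_L$.

**Part Two: the lower bound.** Suppose that all overheads are at most $e^{\beta Z}$, where $Z\ge0$. Fix $\gamma\in(\gamma_L,1)$ and $\theta\in(0,1)$. Put $a=\ln(1/\gamma)$, and take $s$ from Lemma 5.

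Let $\ell$ be a positive multiple of $s$ with $k+\ell+s\le K$, and suppose that $m(G_{k,k+\ell+s})>\gamma$. We claim that
$$R(P_{k+\ell})\ge c\Big(\frac{L^{-\theta\ell}}{m_kL^{2k}}\Big)^\beta. \tag{5}$$
Let $\Delta=|P_{k+\ell}([0,1])|$. If $\Delta<1/2$, then $|1-P_{k+\ell}|\ge1/2$ on $[0,1]$, and Eq. (5) holds because $m_kL^{2k}\ge1$. Otherwise, write
$$1-P_{k+\ell}=\Delta\,(v-G_{k,k+\ell}\circ\hat P_k)$$
for a suitable real $v$, and let $E$ be the set in Lemma 5. The map $\hat P_k$ is onto $[0,1]$ and is $m_kL^{2k}$-Lipschitz. The preimage of $E$ therefore has measure at least $|E|/(m_kL^{2k})$. On this preimage $|1-P_{k+\ell}|\ge c$, so Eq. (3) proves Eq. (5).

Put $Z'=Z+C$ for a sufficiently large constant $C$. Lemma 3 gives
$$\ln(1/m_k)\le Z'\quad\text{for all }k\le K. \tag{6}$$
Eq. (5) gives
$$m(G_{k,k+\ell+s})\le\gamma\quad\text{whenever}\quad\ln(1/m_k)+(2-\theta)\ell\ln L>Z'. \tag{7}$$

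Let $h=\lfloor Z'/a\rfloor$. For $0\le i\le h$, let $\ell_i$ be the least multiple of $s$ exceeding $(Z'-ia)/((2-\theta)\ln L)$. Put $k_0=0$ and $k_{i+1}=k_i+\ell_i+s$. By Eq. (7) and induction, $m_{k_i}\le\gamma^i$ as long as $k_i\le K$. Since $(h+1)a>Z'$, Eq. (6) forces $k_{h+1}>K$. Hence
$$K<\sum_{i=0}^h(\ell_i+s)\le\frac{Z'^2}{2a(2-\theta)\ln L}+O(Z'+1).$$
It follows that $Z\ge(1-o(1))\sqrt{2(2-\theta)aK\ln L}$. Let $\theta\downarrow0$ and $\gamma\downarrow\gamma_L$. ∎

## E Auxiliary Lemmas

**Lemma 6** (Markov, Bernstein, Chebyshev; see Rivlin (1990) and Borwein & Erdélyi (1995)). *Let $f$ be a real polynomial of degree at most $n$, where $n\ge1$.*

1. *(Markov) If $f([0,1])\subseteq[0,1]$, then $\|f'\|\le n^2$. Equality holds only for $S_n$ and $1-S_n$.*
2. *(Bernstein) If $f([0,1])\subseteq[0,1]$, then $|f'(x)|\le n/(2\sqrt{x(1-x)})$ for $0<x<1$.*
3. *(Chebyshev) If $|f|\le1$ on $[-1,1]$, then $|f(u)|\le T_n(|u|)\le(2|u|)^n$ for real $u$ with $|u|\ge1$.*

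We use two consequences. First, let $f([0,1])\subseteq[0,1]$. Applying part 1 twice, and then part 3 with $T_n(1+2n^{-2})\le\cosh2<4$, gives
$$|f''|\le2n^4\ \text{ on }[0,1],\qquad |f''|\le8n^4\ \text{ on }[-n^{-2},1]. \tag{8}$$
Second, for any $f$ of degree at most $n$ and any closed interval $J\subseteq[0,1]$, part 3 gives
$$\max_J|f|\ge(|J|/4)^n\,\|f\|. \tag{9}$$

**Lemma 7** (Chebyshev Differentiation Formula; Trefethen (2000), Chapter 6). *Let $y_j=\sin^2(j\pi/2L)$. If $\deg f\le L$ and $f(0)=0$, then*
$$f'(0)=\sum_{j=1}^{L-1}(-1)^{j+1}\frac{2}{y_j}f(y_j)+(-1)^{L+1}f(1).$$
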